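# A Short Proof of an Achievable Rate Region for the Multiple Access Channel with Two-Sided Feedback and Non-Causal States

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We give a short, self-contained proof of the achievable rate region of Hajizadeh and Hodtani for the finite-alphabet memoryless Multiple Access Channel (MAC) with noiseless feedback to both transmitters, each of which knows a common state and a private state non-causally. The encoders select their sequences from tables of exponential random variables, and all three terminals decode by choosing the bin of largest posterior probability. The error analysis rests on one elementary integral, Markov's inequality, and the weak law of large numbers. It needs no typical sets, no covering, packing, Markov or Poisson matching lemma, no list decoding, and no elimination of auxiliary rates.**

## I. Introduction

The capacity region of the MAC is due to Ahlswede [1] and Liao [2]. Gaarder and Wolf [3] discovered that feedback can enlarge it, and Cover and Leung [4] gave a general inner bound with feedback. Gel'fand and Pinsker [5] solved the single-user problem with states known non-causally to the encoder. Philosof, Zamir, and Erez [6] carried their method over to the MAC with correlated states. Wu, Vishwanath, and Arapostathis [7] combined feedback with a state known to both encoders. Hajizadeh and Hodtani [8] allowed a private state at each encoder as well. Their main result, [8, Theorem 1], is the subject of this paper.

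The proof in [8] combines Gel'fand-Pinsker multicoding with the list decoding of [4]. Lists can be avoided by backward decoding, a technique of Willems and van der Meulen [9] that Zeng, Kuhlmann, and Buzo [10] used to simplify several multiuser proofs. Emadi, Khormuji, Skoglund, and Aref [11] took this route for the state-dependent MAC with generalized feedback, keeping multicoding and joint typicality. In another line of work, Li and El Gamal [12] and Li and Anantharam [13] shortened the single-user Gel'fand-Pinsker proof by means of the Poisson functional representation. Liu and Li [14] extended that method to acyclic networks.

In this paper,

1. We prove [8, Theorem 1] in full, without appeal to any other coding theorem.
2. We handle the receiver and the two transmitters with one decoding rule and one estimate. The rule compares whole bins, so every competitor of the true index is independent of what was sent.

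Most of the ingredients are borrowed. The block structure is that of [9]-[11]. The selection rule is the Poisson functional representation [12], in the finite form used in [14]. Reading a rate as a difference of conditional entropies follows the random binning approach of Yassaee, Aref, and Gohari [15], and summing probabilities over a bin is familiar from optimal bin index decoding [16]. Our step is to obtain the bins by thresholding the exponential tables, which lets a first moment bound replace the matching and refinement lemmas of [13] and [14].

Section II sets up the channel and the tables. Section III contains the theorem, its proof, and a comparison with the earlier arguments.

## II. Definitions

All alphabets are finite, logarithms are to base 2, and $[M]=\{1,\dots,M\}$.

*Definition 1:* The channel has transition law $p(y|x_1,x_2,s_0,s_1,s_2)$ and is memoryless. The state triples are i.i.d. with law $p(s_0)p(s_1)p(s_2)$. A code of length $N$ with message sets $[L_1]$ and $[L_2]$ consists of encoders

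$$x_{ki}:[L_k]\times\mathcal Y^{i-1}\times\mathcal S_0^N\times\mathcal S_k^N\to\mathcal X_k,\qquad k=1,2,\quad i\in[N],$$

and a decoder $g:\mathcal Y^N\to[L_1]\times[L_2]$. Its error probability is computed for a uniform message pair independent of the states.

*Definition 2:* A pair $(R_1,R_2)$ of nonnegative numbers is *achievable* if, for every $\epsilon>0$ and all large $N$, some code of length $N$ has error probability at most $\epsilon$ and $\frac1N\log L_k\ge R_k-\epsilon$ for $k=1,2$. The set of achievable pairs is closed by definition, and convex by time sharing.

*Definition 3:* A *table* on a finite set $\mathcal A$ is a family $Z=(Z_a)_{a\in\mathcal A}$ of independent exponential random variables of mean 1. Its *bin at level* $q\ge0$ is the set $\{a:Z_a\le q\}$. Given a probability mass function $P$ on $\mathcal A$, the table *selects*

$$Z[P]=\mathop{\arg\min}_{a:\,P(a)>0}\ \frac{Z_a}{P(a)},$$

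with ties broken in a fixed order.

A given point lies in the bin with probability $1-e^{-q}\le q$. Moreover, if $P(a)>0$, conditioning on $Z_a=z$ gives

$$\Pr\{Z[P]=a,\ Z_a>q\}=\int_q^\infty e^{-z}\prod_{a'\ne a}e^{-zP(a')/P(a)}\,dz=P(a)\,e^{-q/P(a)}.\tag{1}$$

With $q=0$, this says that $Z[P]$ has law exactly $P$.

## III. Main Results

Let $\mathcal P$ be the set of joint distributions under which $(S_0,S_1,S_2,U,V_1,V_2)$ has a law of the form

$$p(s_0)p(s_1)p(s_2)\,p(u)\,p(v_1|u,s_0,s_1)\,p(v_2|u,s_0,s_2),\tag{2}$$

the inputs are $X_k=f_k(U,V_k,S_0,S_k)$ for some functions $f_1,f_2$, and $Y$ is the channel output. For $p\in\mathcal P$, let $\mathcal R(p)$ be the set of nonnegative pairs with

$$\begin{aligned}
R_1&\le\min\{I(V_1;Y|UV_2),\,I(V_1;Y|UV_2S_0S_2)\}-I(V_1;S_0S_1|U),\\
R_2&\le\min\{I(V_2;Y|UV_1),\,I(V_2;Y|UV_1S_0S_1)\}-I(V_2;S_0S_2|U),\\
R_1+R_2&\le I(V_1V_2;Y)-I(V_1;S_0S_1|U)-I(V_2;S_0S_2|U).
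\end{aligned}\tag{3}$$

***Theorem 1 (Hajizadeh and Hodtani [8]):*** For the channel of Definition 1, every pair in the closed convex hull of $\bigcup_{p\in\mathcal P}\mathcal R(p)$ is achievable.

***Remark 1.1:*** With constant states and $V_k=X_k$, (3) is the Cover-Leung region [4]. The argument below therefore proves their theorem too.

***Proof:*** It suffices to achieve a fixed pair $(R_1,R_2)\in\mathcal R(p)$. Put

$$R_0=R_1+R_2,\qquad h_0=H(U),\qquad h_k=H(V_k|US_0S_k),\quad k=1,2.$$

Each block will carry three indices: new messages $m_1$ and $m_2$, and the pair $m_0$ of messages from the preceding block. Each terminal knows two of them and decodes the third. The next table lists what the decoder of $m_k$ observes, denoted $W_k$, and the variables $A_k$ that carry $m_k$. It also defines a number $\eta_k$.

| $k$ | Decoder of $m_k$ | $W_k$ | $A_k$ | $\eta_k$ |
|---|---|---|---|---|
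| 0 | Receiver | $Y$ | $(U,V_1,V_2)$ | $h_0+h_1+h_2$ |
| 1 | Transmitter 2 | $(U,V_2,S_0,S_2,Y)$ | $V_1$ | $h_1$ |
| 2 | Transmitter 1 | $(U,V_1,S_0,S_1,Y)$ | $V_2$ | $h_2$ |

All that we need from (3) is

$$R_k+H(A_k|W_k)\le\eta_k,\qquad k=0,1,2.\tag{4}$$

For $k=1$, the second term of the first minimum in (3) gives

$$R_1+H(A_1|W_1)\le H(V_1|UV_2S_0S_2)-H(V_1|U)+h_1\le h_1,$$

and $k=2$ is symmetric. For $k=0$, the last line of (3) and $I(V_1V_2;Y)\le I(UV_1V_2;Y)$ give

$$R_0+H(A_0|W_0)\le H(UV_1V_2)-H(V_1|U)-H(V_2|U)+h_1+h_2\le h_0+h_1+h_2.$$

Fix $\delta>0$ and a number $B\ge2$ of blocks, each of length $n$. Bold letters denote $n$-sequences. On sequences, $p$ denotes the $n$-fold product law and its marginals and conditionals. Conditional laws given null events are fixed arbitrarily.

***Codebook Generation:*** For $k=1,2$, let $m_k$ range over $[M_k]$, where $M_k=\lceil2^{n(R_k-4\delta)}\rceil$. Let $m_0$ range over $[M_1]\times[M_2]$, which has $M_0=M_1M_2$ elements. Since $R_1,R_2\ge0$ and $M_0-1=(M_1-1)(M_2-1)+(M_1-1)+(M_2-1)$,

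$$M_k-1\le3\cdot2^{n(R_k-4\delta)},\qquad k=0,1,2.\tag{5}$$

Draw a table $Z^0(m_0)$ on $\mathcal U^n$ for each $m_0$, and a table $Z^k(m_0,m_k)$ on $\mathcal V_k^n$ for each $(m_0,m_k)$ and $k=1,2$. The tables are mutually independent, are known to all terminals, and serve all blocks. Let $C_0(m_0)$, $C_1(m_0,m_1)$, and $C_2(m_0,m_2)$ be their bins at the levels $q_0$, $q_1$, and $q_2$, where

$$q_k=2^{-n(h_k-\delta)}.$$

For a triple $m=(m_0,m_1,m_2)$, put

$$D_1(m)=C_1(m_0,m_1),\qquad D_2(m)=C_2(m_0,m_2),\qquad D_0(m)=C_0(m_0)\times D_1(m)\times D_2(m).$$

A fixed sequence belongs to these sets with probability at most $q_1$, $q_2$, and $q_0q_1q_2$, respectively. In each case,

$$\Pr\{\mathbf a\in D_k(m)\}\le2^{-n(\eta_k-3\delta)}.\tag{6}$$

***Encoding:*** The message of transmitter $k$ is $(m_{k,1},\dots,m_{k,B-1})\in[M_k]^{B-1}$. Set $m_{k,0}=m_{k,B}=1$ and write $w_b=(m_{1,b},m_{2,b})$. Block $b\in[B]$ carries the triple

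$$m=(m_0,m_1,m_2)=(w_{b-1},\,m_{1,b},\,m_{2,b}).$$

For $b\ge2$, each transmitter uses its own estimate of the other half of $w_{b-1}$. From the states of the current block, transmitter $k$ selects

$$\mathbf U=Z^0(m_0)\big[p_{\mathbf U}\big],\qquad \mathbf V_k=Z^k(m_0,m_k)\big[p_{\mathbf V_k|\mathbf U\mathbf S_0\mathbf S_k}(\cdot\,|\mathbf U,\mathbf S_0,\mathbf S_k)\big],$$

and sends $X_{ki}=f_k(U_i,V_{ki},S_{0i},S_{ki})$ for $i\in[n]$.

***Decoding:*** The decoder of $m_k$ holds the other two indices fixed and chooses the value of $m_k$ that maximizes the *score*

$$\sigma_k(m)=\sum_{\mathbf a\in D_k(m)}p_{\mathbf A_k|\mathbf W_k}(\mathbf a|\mathbf W_k),$$

with ties broken in a fixed order. The transmitters do this at the end of each block $b<B$, when feedback has given them $\mathbf Y$. Each thereby obtains its estimate of $w_b$. The receiver starts from the known pair $w_B$. For $b=B,\dots,2$, it uses block $b$ and its estimate of $w_b$ to decode $m_0=w_{b-1}$.

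***Analysis of the error probability:*** Fix the messages. Consider an aided run with the same tables, states, and channel noise, in which the encoders and decoders are given the true indices in place of earlier estimates. If every decision in the aided run is correct, so is every decision in the actual run. This follows by forward induction on $b$ for the transmitters, and then by backward induction for the receiver. It is thus enough to study one block of the aided run, with true triple $m$.

That block is a function of its own states and noise and of the three tables indexed by $m$. The tables are independent of each other and of the states. Applying (1) with $q=0$ to each in turn shows that the states, $\mathbf U$, $\mathbf V_1$, and $\mathbf V_2$ have exactly the $n$-fold product of the law (2). The inputs are formed letter by letter and the channel is memoryless, so the whole block is i.i.d. with law $p$.

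If $\mathbf A_k\in D_k(m)$, the true index scores at least $p(\mathbf A_k|\mathbf W_k)$. An error therefore requires one of two things.

*(a) A selected sequence is outside its bin.* For $k=1,2$, summing (1) over $a$ gives

$$\Pr\{\mathbf V_k\notin C_k(m_0,m_k)\}=E\exp\left(-\frac{2^{-n(h_k-\delta)}}{p(\mathbf V_k|\mathbf U,\mathbf S_0,\mathbf S_k)}\right).\tag{7}$$

By the weak law of large numbers, $-\frac1n\log p(\mathbf V_k|\mathbf U,\mathbf S_0,\mathbf S_k)\to h_k$ in probability. The fraction in (7) thus tends to infinity in probability, and (7) tends to 0. The same calculation with $h_0$ and $p(\mathbf U)$ applies to $\mathbf U$.

*(b) For some $k\in\{0,1,2\}$, a wrong value of $m_k$ scores at least $p(\mathbf A_k|\mathbf W_k)$.* Let $m'$ differ from $m$ in coordinate $k$ only. The set $D_k(m')$ is built entirely from tables that the encoders do not use in this block. It is therefore independent of $(\mathbf A_k,\mathbf W_k)$, and (6) gives

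$$E\big[\sigma_k(m')\,\big|\,\mathbf A_k,\mathbf W_k\big]=\sum_{\mathbf a}p(\mathbf a|\mathbf W_k)\Pr\{\mathbf a\in D_k(m')\}\le2^{-n(\eta_k-3\delta)}.$$

By (5) and (4), the sum of all $M_k-1$ wrong scores has conditional mean at most $3\cdot2^{-n(H(A_k|W_k)+\delta)}$. Markov's inequality, applied conditionally, bounds the probability of (b) for this $k$ by

$$E\min\left\{1,\ \frac{3\cdot2^{-n(H(A_k|W_k)+\delta)}}{p(\mathbf A_k|\mathbf W_k)}\right\}.\tag{8}$$

This tends to 0, because $-\frac1n\log p(\mathbf A_k|\mathbf W_k)\to H(A_k|W_k)$ in probability.

These bounds do not depend on $m$. Their total is some $\epsilon_n\to0$, so the error probability averaged over tables and messages is at most $B\epsilon_n$. Some realization of the tables gives a deterministic code that meets this bound.

For a given length $N$, take $n=\lfloor N/B\rfloor$ and ignore the leftover channel uses. As $N\to\infty$, the error probability vanishes and the rate of transmitter $k$ is asymptotically at least $(1-1/B)(R_k-4\delta)$. Since $\delta$ and $B$ were arbitrary, $(R_1,R_2)$ is achievable. ∎

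***Remark 1.2 (comparison with earlier proofs):*** The proof in [8] has eight error events, an estimate of the receiver's list size, and three auxiliary rates to eliminate. Backward decoding as in [11] removes the list. It must still show that suitable codewords exist and that two separately chosen codewords are jointly typical, which is the step for which [6] invokes the Markov lemma. Here selection always succeeds and the joint law is exact.

The schemes of [13] and [14] also have exact laws. Their decoders, however, make a second selection from the table that the encoder used, and the Poisson matching lemma is needed to compare the two dependent selections. For a terminal that uses sequences without recovering them, as our receiver does, [14] adds a refinement lemma based on ranks within a table. In the proof above, the tables used by the encoders enter only through (1), and the remaining tables only through (6).

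***Remark 1.3 (what the proof gives):*** The code uses (3) only through (4), and it never uses the independence of $S_0,S_1,S_2$ within a triple. It also allows $p(u|s_0)$ in place of $p(u)$: both transmitters select $\mathbf U$ according to $p(\cdot|\mathbf S_0)$, and $h_0$ becomes $H(U|S_0)$. With this change in (2), and for i.i.d. state triples of any joint law, every nonnegative pair satisfying (4) is achievable. Written out, (4) is

$$\begin{aligned}
R_1&\le I(V_1;V_2S_2Y|US_0)-I(V_1;S_1|US_0),\\
R_2&\le I(V_2;V_1S_1Y|US_0)-I(V_2;S_2|US_0),\\
R_1+R_2&\le I(UV_1V_2;Y)-I(UV_1V_2;S_0S_1S_2).
\end{aligned}$$

When $S_1$ and $S_2$ are independent given $S_0$, equivalent expressions appear among the constraints of [11, Theorem 1] once its feedback is made noiseless and its private layers constant. We claim no novelty for them.

***Remark 1.4 (the other theorems of [8]):*** Theorem 4 of [8] concerns feedback to one transmitter only and is not treated here. Theorems 2, 3, 5, and 6 of [8] concern causal and strictly causal states, and they do not hold as stated. They drop the subtracted terms of (3) while keeping the class $\mathcal P$. Take the channel $Y=S_1$ with $S_1$ a fair bit, and let $V_1=S_1$, with $U,V_2,S_0,S_2$ constant. All four regions then contain $(1,0)$, although the output is independent of the messages.

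## Conclusion

The region of Hajizadeh and Hodtani for the discrete memoryless MAC with two-sided feedback and non-causal states was proved from first principles. Exponential tables give the encoders the exact joint law, and their small entries form sparse bins that contain the selected sequences with high probability. With backward decoding, every wrong index points to unused tables, so one application of Markov's inequality covers all three decoders.
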